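# Two-Stage Minibatch Proximal Optimization: The Optimal Less-Than-Single-Pass Complexity Is Sublinear in the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Yuan (2020) showed that $\ell_2$-regularized linear prediction can be optimized in less than one pass over its $n$ examples. Let $\kappa$ be the condition number, $\nu^2$ the gradient variance in the inverse-Hessian norm, $\epsilon$ the target error, and $N=\nu^2/\epsilon$. Their method uses $\tilde O(\kappa^{1.5}N^{0.25}+N)$ stochastic gradients, and the best bound we know in these parameters is $\tilde O(\kappa+N)$. We prove that the optimal complexity for quadratic loss is
$$\Theta\big(n\wedge(N+\kappa^{2/3}N^{1/3})\big),$$
with no logarithms and no dependence on the dimension or the initial error. The variance need only be bounded at the optimum. For generic smooth convex losses, which need not be strongly convex, we find the optimal complexity below one pass up to logarithmic factors. A multilevel implementation attains these rates in almost linear time in the size of the data it reads. For quadratic loss with $\nu=\Theta(1)$ and $\epsilon=1/\sqrt n$, a vanishing fraction of a pass suffices if and only if $\kappa=o(n^{5/4})$.

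**Table 1.** Worst-case incremental first-order oracle (IFO) complexity for quadratic loss. Logarithms are omitted from the earlier bounds. The statistical condition number $\tilde\kappa$ can be of order $\kappa$, and the last two columns use that value and $N=\sqrt n$.

| Method | IFO complexity | $\kappa=\sqrt n$ | $\kappa=n$ |
|---|---|---|---|
| Katyusha | $n+\sqrt{n\kappa}$ | $n$ | $n$ |
| SCSG | $(n\wedge\kappa N)+\kappa$ | $n$ | $n$ |
| HSDMPG (2020) | $(\kappa^{1.5}N^{0.25}+N)\wedge(\kappa\sqrt n+n)$ | $n^{7/8}$ | $n^{3/2}$ |
| Streaming SVRG | $\kappa+N$ | $n^{1/2}$ | $n$ |
| SADA (misspecification term omitted) | $\sqrt{\kappa\tilde\kappa}+N$ | $n^{1/2}$ | $n$ |
| **This paper, upper and lower bound** | $n\wedge(N+\kappa^{2/3}N^{1/3})$ | $n^{1/2}$ | $n^{5/6}$ |

## 1 Introduction

Given examples $(x_i,y_i)$ and convex scalar losses $\varphi_i=\ell(\cdot,y_i)$, we study the regularized empirical risk minimization problem
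$$\min_{\theta\in\mathbb R^d}F(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta),\qquad \ell_i(\theta)=\varphi_i(x_i^\top\theta)+\frac\mu2\|\theta\|^2.\tag{1}$$
Ridge regression and logistic regression are the standard cases. Write $\theta^*$ for the minimizer and $F^*=F(\theta^*)$. The goal is a point $\theta$ with $\mathbb E[F(\theta)-F^*]\le\epsilon$.

**Motivation.** Optimizing below the statistical error brings no benefit, so one may hope to leave most of a large data set unread. The hybrid stochastic-deterministic minibatch proximal gradient method (HSDMPG) of Zhou and Yuan (2020) does this when $\kappa$ is moderate. However, every earlier bound in Table 1 is at least $n\wedge\kappa$ in the worst case. For the common choice $\mu=1/n$, none saves anything over a full pass. We show that this barrier can be broken, and we find the true one.

**Overview of our contribution.** Our two-stage minibatch proximal method (TSMP) fits one minibatch and then takes one proximal step on a second minibatch. Suppose the losses have curvature in $[\sigma,L]$, where $\sigma=0$ is allowed. Put $\kappa=L/\mu$, $\kappa_\sigma=\sigma/\mu$, and
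$$m_*=N+\sqrt{\kappa N}+(\kappa\kappa_\sigma N)^{1/3}.\tag{2}$$

- **Optimal rate.** Reading $\Theta(n\wedge m_*)$ examples is necessary and sufficient (Theorems 1 and 2). For quadratic loss this is the IFO complexity. When $N\le\kappa$, it improves on $\kappa+N$ by a factor of order $(\kappa/N)^{1/3}$.
- **Efficient implementation.** For every smooth convex loss, $\tilde O(m_*)$ IFO calls suffice. For each fixed $\delta>0$, a variant uses $\tilde O(m_*^{1+\delta})$ calls and $\tilde O(dm_*^{1+\delta})$ arithmetic operations (Theorem 3). The gain therefore holds in running time too.
- **Benign designs.** We also find the optimal complexity under a leverage bound $\tilde\kappa$, up to logarithms. For quadratic loss with $N\le\tilde\kappa$, the accelerated term $\sqrt{\kappa\tilde\kappa}$ in the running time falls to $\sqrt\kappa\,(\tilde\kappa N)^{1/4}$, up to the same overhead (Theorem 4).

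## 2 Related Work

**Stochastic gradient algorithms.** SVRG (Johnson and Zhang, 2013) and Katyusha (Allen-Zhu, 2017) read all the data. SCSG (Lei and Jordan, 2017), streaming SVRG (Frostig et al., 2015a) and HSDMPG do not. The journal version of HSDMPG (Zhou et al., 2021) has a bound linear in $\kappa$. Jiang and Pananjady (2026) obtain instance-optimal rates beyond a problem-dependent sample size.

Jain et al. (2018) proved $\tilde O(\sqrt{\kappa\tilde\kappa}+N)$ for well-specified least squares. SADA (Chen et al., 2026) extends this to generic losses. With $\alpha=L/\sigma$, its bound in our notation is $\tilde O(\sqrt{\kappa\tilde\kappa}+\alpha^2\tilde\kappa+N)$ plus a misspecification term. These two methods use $O(d)$ memory, whereas TSMP stores its minibatches.

**Generalization and optimization.** We use leave-one-out stability (Bousquet and Elisseeff, 2002; Gonen and Shalev-Shwartz, 2018), which Wang et al. (2017) and Yuan and Li (2023) applied to minibatch proximal steps. Ridge regression is usually analyzed by matrix concentration, at the price of logarithms (Hsu et al., 2014).

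The closest statistical result is that of Mourtada and Rosasco (2022). They obtain the inflation factor $(1+\kappa/m)^2$, without logarithms, for the prediction risk of well-specified ridge regression on $m$ samples. Theorem 1 concerns the regularized objective, with arbitrary labels and losses. Its resolvent estimate adds one rank-one term at a time, in the spirit of Srivastava and Vershynin (2013). Our lower bound is a two-point argument of the standard rare-example kind.

**Smoothing and preconditioning.** Our implementation draws on the following tools:

- smoothing (Nesterov, 2005) and sketched leverage scores (Spielman and Srivastava, 2011);
- accelerated proximal iterations (Lin et al., 2015; Frostig et al., 2015b);
- subsampled surrogates, as in DANE (Shamir et al., 2014), Wang and Zhang (2017), and HSDMPG.

Agarwal et al. (2020) use leverage sampling to accelerate regression and, with polynomial dependence on $\alpha$, generic losses. Dereziński and Sidford (2025) use recursive preconditioning for linear systems. We smooth each loss in proportion to its own leverage, which keeps the bias at the level of the sampling error and allows such a recursion for nonlinear losses.

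## 3 Two-Stage Minibatch Proximal Method

We first give the method with exact subproblem solutions, which settles the quadratic case. We then implement it for generic losses.

### 3.1 The TSMP method for quadratic loss

#### 3.1.1 Algorithm

For a list $\mathcal S$ of $m$ indices, let $F_{\mathcal S}=\frac1m\sum_{j\in\mathcal S}\ell_j$.

> **Algorithm 1 (TSMP).** Draw two lists $\mathcal S,\mathcal S'$ of $m$ indices each, independently and uniformly with replacement.
>
> (S1) Compute $w=\arg\min_\theta F_{\mathcal S}(\theta)$.
>
> (S2) Output $\hat\theta=\arg\min_\theta\big\{F_{\mathcal S'}(\theta)+\frac L{2m}\|\theta-w\|^2\big\}$.

The first step gets close to $\theta^*$ in distance. The second is stable even when $m\ll\kappa$, and it turns that distance bound into a bound on $F$.

#### 3.1.2 Convergence and complexity analysis

Write $\|u\|_A^2=u^\top Au$ and $D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$.

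**Definition 1.** A differentiable function $f$ has *curvature in $[A,B]$* if $\frac12\|u-v\|_A^2\le D_f(u,v)\le\frac12\|u-v\|_B^2$ for all $u,v$.

**Definition 2.** An IFO call at $(i,\theta)$ returns $x_i$, $\ell_i(\theta)$ and $\nabla\ell_i(\theta)$.

HSDMPG also reads the features $x_i$, to form its quadratic models.

**Assumption 1.** We have $\|x_i\|\le1$, and each $\varphi_i$ has curvature in $[\sigma,L]$, where $0\le\sigma\le L$ and $0<\mu\le L$. With $\Sigma=\frac1n\sum_ix_ix_i^\top$ and $H=\sigma\Sigma+\mu I$,
$$\frac1n\sum_{i=1}^n\|\nabla\ell_i(\theta^*)\|_{H^{-1}}^2\le\nu^2.$$

In complexity statements these parameters are known and $N=\nu^2/\epsilon\ge1$. Quadratic loss means $\sigma=L$, so that $H=\nabla^2F$. Quadratic losses with unequal positive curvatures reduce to this case by rescaling the $x_i$.

Zhou and Yuan bound the variance at every $\theta$, which for quadratic loss forces all components to share one Hessian. We bound it only at $\theta^*$, and our lower bounds refer to this larger class. For generic loss they measure variance with $L\Sigma+\mu I$ and pay a factor $L/\sigma$. Since $H\succeq(\sigma/L)(L\Sigma+\mu I)$, our $N$ is at most their corresponding term.

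The next two theorems hold for all $\sigma\in[0,L]$. Define
$$r(m)=\frac{\nu^2}{m}\Big(1+\frac\kappa m\Big)\Big(1+\frac{\kappa_\sigma}m\Big).$$

**Theorem 1.** *Under Assumption 1, for every $m\ge1$, Algorithm 1 satisfies $\mathbb E[F(\hat\theta)-F^*]\le1000\,r(m)$.*

**Theorem 2.** *Let $1\le T\le n/2$. Every randomized algorithm that accesses at most $T$ components has expected error at least $r(4T)/4$ on some instance satisfying Assumption 1. This holds even if an access reveals the whole component.*

The proofs are in Appendix B. Together they give the complexity up to absolute constants.

**Corollary 1.** *The optimal number of components read to reach error $\epsilon$ is $\Theta(n\wedge m_*)$. For quadratic loss the optimal IFO complexity is $\Theta\big(n\wedge(N+\kappa^{2/3}N^{1/3})\big)$.*

**Corollary 2.** *For quadratic loss with $\nu=\Theta(1)$ and $\epsilon=1/\sqrt n$, the optimal IFO complexity is $\Theta(\sqrt n)$ at $\kappa=\sqrt n$ and $\Theta(n^{5/6})$ at $\kappa=n$. It is $o(n)$ if and only if $\kappa=o(n^{5/4})$.*

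The first setting is the one in which Zhou and Yuan obtain $O(n^{0.875}\log^{1.5}n)$.

### 3.2 Algorithm for generic convex loss function

One IFO call no longer determines a generic component. Solving (S1) by Katyusha costs $\tilde O(m+\sqrt{m\kappa})$, which is too much when $m\ll\kappa$. We therefore replace (S1) by easier problems whose solutions are comparably close to $\theta^*$.

Relabel the examples in $\mathcal S$ as $1,\dots,m$. For a parameter $\rho\in[0,\sigma]$, define
$$H_\rho=\rho\Sigma+\mu I,\qquad \hat H=\frac\rho m\sum_{j=1}^mx_jx_j^\top+\mu I,\qquad\tau_j=\|x_j\|^2_{\hat H^{-1}}.$$
Unless stated otherwise, $\rho=\sigma\wedge m\mu$.

> **Algorithm 2 (replacement for step S1).** Start from $w=0$ and repeat for logarithmically many rounds:
>
> (R1) Draw a fresh sketch $W$ with $\|Wv\|\approx\|v\|_{\hat H^{-1}}$. Set $t_j=\|Wx_j\|^2/(8m)$ and choose $c_j\in\arg\min_c\|W(cx_j+\mu w)\|$.
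>
> (R2) Let $\psi_j(z)=\min_v\big\{\varphi_j(v)+c_j(z-v)+\frac{(z-v)^2}{2t_j}\big\}$, with $\psi_j=\varphi_j$ if $t_j=0$.
>
> (R3) Replace $w$ by an approximate minimizer of $\Phi(\theta)=\frac1m\sum_j\psi_j(x_j^\top\theta)+\frac\mu2\|\theta\|^2$.

In the geometry of $\hat H$, the smoothed problem has condition number $O(m)$ for every $\kappa$. Lemma 5 solves it without inverting $\hat H$.

From now on a bound $\Delta\ge\max\{\epsilon,F(0)-F^*\}$ is known. The notation $\tilde O$ hides polylogarithmic factors in $d,\kappa,N$ and $\Delta/\epsilon$. Its constants and exponents may depend on a fixed $\delta>0$. A *cost* of $C$ means $C$ gradient calls and $O(dC)$ exact arithmetic operations.

**Theorem 3.** *Under Assumption 1, expected error $\epsilon$ can be reached*

*(a) with $\tilde O(m_*)$ IFO calls and polynomially many arithmetic operations;*

*(b) at cost $\tilde O(m_*^{1+\delta})$, for each fixed $\delta>0$.*

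See Appendix C.1 for the proof. By Theorem 2, part (a) is optimal up to logarithms whenever $m_*\le n$. If $m_*>n$, a constant fraction of a pass is unavoidable. Logistic loss has $\sigma=0$, so $H=\mu I$ and $m_*=N+\sqrt{\kappa N}$.

### 3.3 Refinement under bounded leverage

**Theorem 4.** *Suppose in addition that $\sigma\|x_i\|^2_{H^{-1}}\le\tilde\kappa$ for all $i$, for a known $\tilde\kappa\in[1,\kappa_\sigma]$. Put $\alpha=L/\sigma$ and $\tilde m=N+\tilde\kappa+\sqrt{\alpha\tilde\kappa N}$. Expected error $\epsilon$ can be reached with $\tilde O(\tilde m)$ IFO calls and polynomially many arithmetic operations. It can also be reached at cost*
$$\tilde O\Big(\tilde m^{\delta}\Big[\tilde m+\sqrt{\kappa\tilde\kappa}\,\Big(1\wedge\frac N{\alpha\tilde\kappa}\Big)^{1/4}\Big]\Big).$$
*Every algorithm for this class needs $\Omega(n\wedge m_*\wedge\tilde m)$ IFO calls.*

See Appendix C.2 for the proof. The bracket is at most a constant times SADA's bound, and it can be polynomially smaller. SADA, however, needs only a fourth-moment version of the leverage condition.

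## 4 Conclusions

We determined, up to constants, how many examples must be read to solve (1) under a variance bound at the optimum. At fixed $N$ the answer grows as $\kappa^{2/3}$ for quadratic loss and as $\kappa^{1/2}$ when $\sigma=0$. It is attained in almost linear time. Our results are theoretical, and the constants in the multilevel solver are large. We leave open whether the factor $m_*^\delta$ can be removed and whether $O(d)$ memory suffices.

## References

- Achlioptas (2003). Database-friendly random projections. *JCSS*.
- Agarwal, Kakade, Kidambi, Lee, Netrapalli, Sidford (2020). Leverage score sampling for faster accelerated regression and ERM. arXiv:1711.08426.
- Allen-Zhu (2017). Katyusha: the first direct acceleration of stochastic gradient methods. *STOC*.
- Bousquet, Elisseeff (2002). Stability and generalization. *JMLR*.
- Chen, Ding, Fang (2026). Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951.
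- Dereziński, Sidford (2025). Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724.
- Frostig, Ge, Kakade, Sidford (2015a). Competing with the empirical risk minimizer in a single pass. *COLT*.
- Frostig, Ge, Kakade, Sidford (2015b). Un-regularizing. *ICML*.
- Gonen, Shalev-Shwartz (2018). Average stability is invariant to data preconditioning. *JMLR*.
- Hsu, Kakade, Zhang (2014). Random design analysis of ridge regression. *Found. Comput. Math.*
- Jain, Kakade, Kidambi, Netrapalli, Sidford (2018). Accelerating stochastic gradient descent for least squares regression. *COLT*.
- Jiang, Pananjady (2026). Instance-optimal stochastic convex optimization. arXiv:2603.25657.
- Johnson, Zhang (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
- Lei, Jordan (2017). Less than a single pass: stochastically controlled stochastic gradient. *AISTATS*.
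- Lin, Mairal, Harchaoui (2015). A universal catalyst for first-order optimization. *NeurIPS*.
- Mourtada, Rosasco (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.
- Nesterov (2005). Smooth minimization of non-smooth functions. *Math. Program.*
- Shamir, Srebro, Zhang (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- Spielman, Srivastava (2011). Graph sparsification by effective resistances. *SIAM J. Comput.*
- Srivastava, Vershynin (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wang, Wang, Srebro (2017). Memory and communication efficient distributed stochastic optimization with minibatch-prox. arXiv:1702.06269.
- Wang, Zhang (2017). Improved optimization of finite sums with minibatch stochastic variance reduced proximal iterations. arXiv:1706.07001.
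- Yuan, Li (2023). Sharper analysis for minibatch stochastic proximal point methods. arXiv:2301.03125.
- Zhou, Yuan (2020). Hybrid stochastic-deterministic minibatch proximal gradient. *ICML*; arXiv:2009.09835.
- Zhou, Yuan, Lin, Hoi (2021). A hybrid stochastic-deterministic minibatch proximal gradient method for efficient optimization and generalization. *IEEE TPAMI*.

# Supplementary File

Appendix A states the auxiliary lemmas. Appendices B and C use them to prove the main results, and Appendix D proves the lemmas.

## A Some Auxiliary Lemmas

We use three standard inequalities. If $f$ has curvature at least $A\succ0$, then $\|u-\arg\min f\|_A\le\|\nabla f(u)\|_{A^{-1}}$. If $f$ has curvature in $[0,B]$ with $B\succ0$, then $\|\nabla f(u)-\nabla f(v)\|^2_{B^{-1}}\le2D_f(u,v)$. If moreover $f\ge0$, then
$$\sqrt{f(u)}\le\sqrt{f(v)}+\|u-v\|_B/\sqrt2,\qquad\text{so}\quad f(u)\le2f(v)+\|u-v\|_B^2.\tag{3}$$

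We also use three published results.

- **Matrix Chernoff** (Tropp, 2012). Take $s$ i.i.d. $d\times d$ matrices with mean $G\succ0$, each between $0$ and $bG$. Their average lies between $G/2$ and $3G/2$ with probability at least $1-2de^{-s/(10b)}$.
- **Random projection** (Achlioptas, 2003). A matrix with $k=O(\log(p/\eta))$ rows and independent uniform entries $\pm k^{-1/2}$ preserves the norms of $p$ fixed vectors within factors $1\pm\frac14$, with probability at least $1-\eta$.
- **SVRG** (Johnson and Zhang, 2013). If the average of $m$ convex $U$-smooth functions is $1$-strongly convex, its expected optimality gap can be halved at cost $O(m+U)$.

In Lemmas 1 and 2, $K\succ0$ is fixed and the triples $(g_j,z_j,D_j)$ are i.i.d. with finite support. The vector $g_j$ has mean zero. The function $D_j$ has curvature in $[z_jz_j^\top,K]$ and attains its minimum $0$ at the origin. For an integer $b\ge1$, put
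$$Z=\mathbb Ez_1z_1^\top,\qquad\bar D=\mathbb ED_1,\qquad V=b\,\mathbb E\|g_1\|^2_{(K+bZ)^{-1}}.$$
Lemma 1 does not involve $D_j$ and needs only $z_jz_j^\top\preceq K$.

**Lemma 1.** *Let $A=K+\sum_{j\le b}z_jz_j^\top$ and $A_j=A-z_jz_j^\top$. Then*
$$\sum_{j\le b}\mathbb E\|g_j\|^2_{A_j^{-1}}\le2V,\qquad\mathbb E\Big\|\sum_{j\le b}g_j\Big\|^2_{A^{-1}}\le6V.$$

**Lemma 2.** *Fix $u_0$, and let $u$ minimize $\sum_{j\le b}(g_j^\top u+D_j(u))+\frac12\|u-u_0\|_K^2$. Then*
$$\mathbb E[b\bar D(u)+\|u\|_K^2]\le164\,(V+\|u_0\|_K^2).$$

**Lemma 3.** *Under Assumption 1, fix $w$ and $\Gamma\succ0$ with $\Gamma\succeq Lx_ix_i^\top$ for all $i\le n$. The minimizer $\hat\theta$ of $F_{\mathcal S'}+\frac1{2m}\|\cdot-w\|_\Gamma^2$ satisfies*
$$\mathbb E[F(\hat\theta)-F^*]\le\frac{164}m\big(\nu^2+\|w-\theta^*\|_\Gamma^2\big).$$

A routine *solves* a problem with minimizer $\theta^\circ$ to accuracy $\eta$ if, from any start $\theta_0$, it returns $\theta$ with $\mathbb E\|\theta-\theta^\circ\|^2\le\eta\|\theta_0-\theta^\circ\|^2$. Below, $\tilde O$ also hides powers of $\log(1/\eta)$. All norms in our applications are equivalent up to factors polynomial in $m$ and $\kappa$, so the choice of norm affects only logarithms.

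**Lemma 4.** *Let $c_0=1/1312$, $M\succ0$, $\Lambda\ge1$, and let $b\ge1$ be an integer. Let $P=\bar f+Q$ have curvature at least $M/\Lambda^2$. Here $\bar f$ is a finite average of functions $f_j$ with curvature in $[0,c_0bM]$, and $Q$ is quadratic with curvature in $[0,c_0M]$.*

*Then $P$ can be solved to accuracy $\eta$ in the $M$-norm in $O(\Lambda\log(2\Lambda b)\log(2\Lambda/\eta))$ iterations. Each uses one gradient of $P$, $b$ component gradients, and one product with $M$. It also solves, to accuracy $1/(10b+20)$, one problem of the form*
$$\frac1b\sum_{j\in\mathcal J}f_j+\frac12\|\cdot\|_M^2+\text{linear},\qquad|\mathcal J|=b.\tag{4}$$

**Lemma 5.** *Let $1\le U=O(m)$, and suppose $\rho\tau_j\le U$ for all $j$. Let $f_1,\dots,f_m$ have curvature in $[0,U\hat H]$. Suppose their average has curvature at least $\hat H$ and minimizer $\theta^\circ$. With probability at least $1-\eta$, one can find $\theta$ with $\|\theta-\theta^\circ\|\le\eta\|\theta_0-\theta^\circ\|$*

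*(a) using $\tilde O(m)$ component gradients and polynomially many arithmetic operations;*

*(b) at cost $\tilde O(\mathcal C(U))$, where $\mathcal C(U)=m+U^\delta\big(U+\sqrt{U\rho/\mu}\big)$.*

All iteration counts are fixed in advance, so the cost bounds also hold on failure events.

## B Proofs for the Results in Section 3.1

### B.1 Proof of Theorem 1

We first control the sampled gradients and then apply the two stages. Put $g_j=\nabla\ell_j(\theta^*)$ and $\bar g=\frac1m\sum_{j\in\mathcal S}g_j$.

**Step 1. Bound the gradients in the empirical norm.** Since $\rho\le m\mu$, Lemma 1 applies with $b=m$, $K=m\mu I$ and $z_j=\sqrt\rho\,x_j$. Then $A=m\hat H$. Because $H\preceq(1+\kappa_\sigma/m)H_\rho$,
$$V=\mathbb E\|g_1\|^2_{H_\rho^{-1}}\le(1+\kappa_\sigma/m)\nu^2.$$
The lemma and $A^{-1}\preceq A_j^{-1}$ give
$$\mathbb E\|\bar g\|^2_{\hat H^{-1}}\le\frac{6V}m,\qquad\frac1m\sum_j\mathbb E\|g_j\|^2_{\hat H^{-1}}\le2V.\tag{5}$$

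**Step 2. Combine the stages.** The function $F_{\mathcal S}$ has curvature at least $\hat H$ and gradient $\bar g$ at $\theta^*$. Hence
$$L\|w-\theta^*\|^2\le\kappa\|w-\theta^*\|^2_{\hat H}\le\kappa\|\bar g\|^2_{\hat H^{-1}}.$$
Condition on $\mathcal S$ and apply Lemma 3 with $\Gamma=LI$. This gives
$$\mathbb E[F(\hat\theta)-F^*]\le\frac{164\nu^2}m\Big(1+\frac{6\kappa}m\Big(1+\frac{\kappa_\sigma}m\Big)\Big)\le984\,r(m).\qquad\square$$

### B.2 Proof of Theorem 2

We include a scale $s\in(0,1]$ for later use.

**Step 1. Construct the instances.** Let $d=1$, $k=\lfloor n/(2T)\rfloor$ and $p=k/n$, so that $1/(4T)\le p\le1/(2T)$. Choose a uniform $k$-subset $\mathcal I$ of the indices and an independent uniform sign.

Use $\varphi_i(z)=\frac L2(z-y_i)^2$. Set $x_i=y_i=0$ outside $\mathcal I$. On $\mathcal I$, set $x_i=\sqrt s$ and choose a common label so that $\theta^*=\pm a$, where
$$a^2=\nu^2p(\sigma ps+\mu)/\mu^2.$$

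The gradients at $\theta^*$ equal $\mu\theta^*$ outside $\mathcal I$. Their mean is zero, so they equal $-\mu\theta^*(1-p)/p$ on $\mathcal I$. Their mean square is thus $\mu^2a^2(1-p)/p$. Since $H=\sigma ps+\mu$, Assumption 1 holds.

**Step 2. Bound the error.** Fix the algorithm's random bits and run it on all-zero data. With probability at least $1-Tp\ge\frac12$, the set $\mathcal I$ misses every index accessed in that run. On this event the actual run is identical, and its output does not depend on the sign.

Since $F(\theta)-F^*=\frac12(Lps+\mu)(\theta-\theta^*)^2$, the average error is at least
$$\tfrac14(Lps+\mu)a^2=\tfrac14\nu^2p(1+ps\kappa)(1+ps\kappa_\sigma).\tag{6}$$
Taking $s=1$ proves the theorem. $\square$

The bound (6) equals half the initial gap. By shrinking $a$, the resulting complexity lower bounds remain valid under any promise $F(0)-F^*\le\Delta$ with $\Delta\ge4\epsilon$.

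### B.3 Proofs of Corollaries 1 and 2

Because $\kappa_\sigma\le\kappa$, the ratio $r(m)/\epsilon$ is within a factor $2$ of
$$N/m+\kappa N/m^2+\kappa\kappa_\sigma N/m^3.$$
Theorem 1 therefore gives the upper bound $O(m_*)$, and reading everything gives $n$. Theorem 2 forces $T>n/2$ or $T=\Omega(m_*)$.

For quadratic loss one call determines a component. Also $\sqrt{\kappa N}=N^{1/4}(\kappa^{2/3}N^{1/3})^{3/4}$, so the middle term of (2) is redundant. This proves Corollary 1. Substituting $N=\Theta(\sqrt n)$ proves Corollary 2. $\square$

## C Proofs for the Results in Sections 3.2 and 3.3

### C.1 Proof of Theorem 3

There are five steps. The first four hold for any fixed $\mathcal S$ with $m\ge32$, any $\rho\in[0,\sigma]$, and any $U\in[1,m]$ with $U\ge m\wedge\max_jL\tau_j$. The definition of $\hat H$ gives $\rho\tau_j\le m$, so $\rho\tau_j\le U$. Put
$$R=\sqrt{2\Delta/\mu}\ge\|\theta^*\|,\qquad Y=4\|\bar g\|^2_{\hat H^{-1}}+\frac2{m^2}\sum_j\|g_j\|^2_{\hat H^{-1}}.$$

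**Step 1. Make the smoothed losses computable.** In Algorithm 2, replace $\varphi_j'$ by its piecewise linear interpolant on a uniform grid of mesh $h$ in $[-R,R]$. Extend it with slope $L$ outside this interval. The new loss $\tilde\varphi_j$ has curvature in $[\sigma,L]$, and $|\tilde\varphi_j'-\varphi_j'|\le Lh$ on $[-R,R]$.

The derivative $a=\psi_j'(z)$ is characterized by
$$a=\tilde\varphi_j'(v),\qquad z=v+t_j(a-c_j).\tag{7}$$
Here $z$ is a strictly increasing piecewise linear function of $v$. Binary search on the grid therefore computes $a$ exactly with $O(\log(R/h))$ IFO calls. Terms with $x_j=0$ need no evaluation.

Put $\xi_j=\tilde\varphi_j'(x_j^\top\theta^*)$ and $\tilde g_j=\xi_jx_j+\mu\theta^*$. Define $\tilde Y$ like $Y$, using the $\tilde g_j$. Since $\|\tilde g_j-g_j\|^2_{\hat H^{-1}}\le L^2h^2/\mu$, we have $\tilde Y\le2Y+12L^2h^2/\mu$.

**Step 2. Implement one round.** Write $\hat H=C^\top C$, where $C$ stacks the rows $\sqrt{\rho/m}\,x_j^\top$ and the matrix $\sqrt\mu I$. Let $W_0=\Pi C\hat H^{-1}$ for a fresh random projection $\Pi$ with $\tilde O(1)$ rows.

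For each row $\pi^\top$ of $\Pi$, the corresponding row of $W_0$ minimizes the average over $j$ of
$$\tfrac\rho2(x_j^\top\theta)^2+\tfrac\mu2\|\theta\|^2-\pi^\top C\theta.$$
Lemma 5 applies with parameter $U+1$. Since $\|W_0\|_F^2\le(m+d)/\mu$, inverse polynomial accuracy gives $W$ with $\|W-W_0\|\le\frac14(\rho+\mu)^{-1/2}$. With high probability, therefore,
$$\tfrac12\|v\|_{\hat H^{-1}}\le\|Wv\|\le2\|v\|_{\hat H^{-1}}\tag{8}$$
for the $2m$ vectors $x_j$ and $\xi_jx_j+\mu w$. These vectors are fixed before $\Pi$ is drawn.

In particular, $\tau_j/(32m)\le t_j\le\tau_j/(2m)$ and $\rho t_j\le\frac12$. By (7), a difference quotient $\lambda$ of $\tilde\varphi_j'$ becomes the difference quotient $\lambda/(1+t_j\lambda)$ of $\psi_j'$. So $\psi_j$ has curvature in $[2\rho/3,\ L\wedge t_j^{-1}]$.

It follows that $\frac32\Phi$ has curvature at least $\hat H$, and its components have curvature at most $\frac32(32U+1)\hat H$. Lemma 5 applies with parameter $50U$. A round thus uses $\tilde O(m)$ calls in version (a) and has cost $\tilde O(\mathcal C(U))$ in version (b).

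**Step 3. Bound the error of one round.** Let $w^+$ minimize $\Phi$, and put $u=w^+-\theta^*$. Let $(a_j,v_j)$ solve (7) at $z=x_j^\top w^+$. Define
$$p_j=v_j-x_j^\top\theta^*,\qquad s_j=a_j-\xi_j,\qquad e_j=\xi_j-c_j,\qquad\tilde g=\frac1m\sum_j\tilde g_j.$$
Then $x_j^\top u=p_j+t_j(s_j+e_j)$ and $s_jp_j\ge\sigma p_j^2$.

Optimality of $w^+$ says that $\frac1m\sum_js_jx_j+\mu u=-\tilde g$. Take the inner product with $u$ and use $s(s+e)\ge\frac12(s+e)^2-\frac12e^2$ to get
$$\frac1m\sum_j\Big[\sigma p_j^2+\frac{t_j}2(s_j+e_j)^2\Big]+\mu\|u\|^2\le-\tilde g^\top u+\frac1{2m}\sum_jt_je_j^2.$$
Since $\rho\le\sigma$ and $\rho t_j\le\frac12$, the left side is at least $\frac12\|u\|^2_{\hat H}$. Young's inequality gives
$$\|u\|_{\hat H}^2\le4\|\tilde g\|^2_{\hat H^{-1}}+\frac2m\sum_jt_je_j^2.$$

By the choice of $c_j$, the vector $W(c_jx_j+\mu w)$ is orthogonal to $Wx_j$. Hence $|e_j|\,\|Wx_j\|\le\|W(\xi_jx_j+\mu w)\|$. From (8) and $\mu^2\hat H^{-1}\preceq\hat H$,
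$$t_je_j^2\le\frac1{2m}\|\tilde g_j+\mu(w-\theta^*)\|^2_{\hat H^{-1}}\le\frac1m\big(\|\tilde g_j\|^2_{\hat H^{-1}}+\|w-\theta^*\|^2_{\hat H}\big).$$
Altogether, $\|w^+-\theta^*\|^2_{\hat H}\le\tilde Y+\frac2m\|w-\theta^*\|^2_{\hat H}$.

**Step 4. Iterate.** In (R3), start from $w$ and reduce the $\hat H$-distance to $w^+$ by a factor $8$. Let $E_k$ be the value of $\|w-\theta^*\|_{\hat H}$ after $k$ rounds. Since $m\ge32$,
$$E_{k+1}\le\tfrac98\big(\sqrt{\tilde Y}+\tfrac14E_k\big)+\tfrac18E_k\le\tfrac98\sqrt{\tilde Y}+\tfrac12E_k.$$
Also $E_0^2\le4\kappa\Delta$. Therefore $E_k^2\le22Y+132L^2h^2/\mu+8\kappa\Delta\,4^{-k}$.

Take $R/h$ polynomial in $\kappa/\eta$ and $k=O(\log(\kappa/\eta))$. A union bound over the sketches and solves shows that, with probability at least $1-\eta$,
$$\|w-\theta^*\|^2_{\hat H}\le22Y+\eta\Delta.\tag{9}$$

**Step 5. Run the second stage and account for failures.** Take $\Gamma=LI$ and $\chi=\kappa$, so that $\mu I\preceq\Gamma\preceq\chi\hat H$. Problem (S2) has condition number at most $m+1$. At cost $\tilde O(m)$, SVRG and Markov's inequality give a point $\tilde\theta$ with
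$$\|\tilde\theta-\hat\theta\|^2\le\|w-\hat\theta\|^2/(\kappa m)$$
with probability at least $1-\eta$. By (3) and the $\mu$-strong convexity of $F$,
$$F(\tilde\theta)-F^*\le10\,(F(\hat\theta)-F^*)+\tfrac4m\|w-\theta^*\|_\Gamma^2.$$

If $\|\tilde\theta\|>2R$, output $0$ instead. This can only help, because such a point has error greater than $\Delta$. The output now always has error at most $18\kappa\Delta$. Lemma 3 and (9) bound its expected error by
$$O\Big(\frac{\nu^2}m+\frac\chi m\,\mathbb EY+(\chi+\kappa)\eta\Delta\Big).\tag{10}$$

Now choose $\rho=\sigma\wedge m\mu$ and $U=m$. By (5), $\mathbb EY\le28(1+\kappa_\sigma/m)\nu^2/m$. So (10) is at most $\epsilon$ when $m$ is a large multiple of $m_*$ and $\eta$ is a small multiple of $\epsilon/(\kappa\Delta)$. Finally, $\rho/\mu\le m$ gives $\mathcal C(m)=O(m^{1+\delta})$. $\square$

### C.2 Proof of Theorem 4

We rerun the preceding proof with different parameters and then adapt the lower bound.

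**Step 1. Bound the error.** Set
$$\omega=1\wedge\sqrt{\alpha N/\tilde\kappa},\quad\rho=\omega\sigma,\quad\chi=2\alpha\tilde\kappa/\omega,\quad\Gamma=\chi\hat H,\quad U=m\wedge\chi.$$
Use the proximal term $\frac1{2m}\|\theta-w\|_\Gamma^2$ in (S2).

Since $H_\rho\succeq\omega H$, we have $\rho x_ix_i^\top+\mu I\preceq(\tilde\kappa+1)H_\rho$. Let $m$ be a large multiple of $\tilde m\log(2d/\eta)$. By matrix Chernoff, outside an event of probability $\eta$, both $\hat H$ and its analogue for $\mathcal S'$ lie between $H_\rho/2$ and $3H_\rho/2$.

When $\hat H\succeq H_\rho/2$, we have $Lx_ix_i^\top\preceq\chi\hat H$ for every $i$. So Lemma 3 applies and $U$ is admissible. Thus (10) holds with $\mathbb EY$ restricted to this event.

The restricted expectation is at most $12\,\mathbb E\|g_1\|^2_{H_\rho^{-1}}/m\le12\nu^2/(\omega m)$. Moreover,
$$\chi\nu^2/\omega=2\epsilon\max\{\alpha\tilde\kappa N,\tilde\kappa^2\}\le2\epsilon\tilde m^2.$$
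Taking $\eta$ to be a small multiple of $\epsilon/((\chi+\kappa)\Delta)$ makes the expected error at most $\epsilon$.

**Step 2. Bound the cost.** The second-stage objective has curvature at least $(\frac13+\frac\chi m)\hat H$. Write it as an average of $m$ components by adding to its $j$th loss the quadratic centered at $w$ with Hessian $\frac\chi m(\rho x_jx_j^\top+\mu I)$, where $x_j$ comes from $\mathcal S$. Each component has curvature at most $4\chi\hat H$. After scaling, Lemma 5 applies with parameter $12U$, and we use it in place of SVRG.

Both stages thus use $\tilde O(m)$ calls or have cost $\tilde O(\mathcal C(U))$. Since $\omega\tilde m\le N+2\sqrt{\alpha\tilde\kappa N}$ and $\omega\chi=2\alpha\tilde\kappa$,
$$\omega U=\tilde O\big(\alpha\tilde\kappa\wedge\sqrt{\alpha\tilde\kappa N}\big).$$
Substituting $U\rho/\mu=\omega U\kappa/\alpha$ gives the stated cost.

**Step 3. Prove the lower bound.** Suppose $T\le n/2$ accesses suffice. The instances of Appendix B.2 satisfy $\sigma\|x_i\|^2_{H^{-1}}\le p^{-1}\wedge s\kappa_\sigma$.

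If $4T\le\tilde\kappa$, then $s=1$ is admissible, and (6) forces $T=\Omega(m_*)$. Otherwise $T>\tilde\kappa/4$. Taking $s=\tilde\kappa/\kappa_\sigma$ in (6) then forces $T=\Omega(N+\sqrt{\alpha\tilde\kappa N})$, so $T=\Omega(\tilde m)$. $\square$

## D Proof of Auxiliary Lemmas

### D.1 Proof of Lemma 1

For fixed $B\succeq K$ we have $z_1^\top B^{-1}z_1\le1$. The Sherman–Morrison formula and the inequality $1-t\le(1+t)^{-1}$ give
$$\mathbb E(B+z_1z_1^\top)^{-1}\preceq B^{-1}-\tfrac12B^{-1}ZB^{-1}\preceq(B+Z/2)^{-1}.$$
Apply this to the $b-1$ random terms of $A_j$ in turn. Since $Z\preceq K$,
$$\mathbb EA_j^{-1}\preceq\big(K+\tfrac{b-1}2Z\big)^{-1}\preceq2(K+bZ)^{-1}.$$
As $A_j$ is independent of $g_j$, the first claim follows.

Let $S=\sum_jg_j$, $u=A^{-1}S$ and $u_j=A_j^{-1}(S-g_j)$. Then $\mathbb Eg_j^\top u_j=0$ and $u-u_j=A_j^{-1}(g_j-z_jz_j^\top u)$. Using $|g_j^\top A_j^{-1}z_j|\le\|g_j\|_{A_j^{-1}}$,
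$$\mathbb E\|u\|_A^2=\sum_j\mathbb Eg_j^\top(u-u_j)\le\sum_j\mathbb E\Big[\tfrac32\|g_j\|^2_{A_j^{-1}}+\tfrac12(z_j^\top u)^2\Big]\le3V+\tfrac12\mathbb E\|u\|_A^2.$$
Since $\|u\|_A=\|S\|_{A^{-1}}$, the second claim follows. $\square$

### D.2 Proof of Lemma 2

**Step 1. Bound the error on the sample.** Let $E=\sum_j\langle\nabla D_j(u),u\rangle+\|u\|_K^2$, so that $E\ge\|u\|_A^2$. With $S=\sum_jg_j$, optimality gives
$$E=\langle Ku_0-S,u\rangle\le\|Ku_0-S\|_{A^{-1}}\sqrt E.$$
By convexity and Lemma 1,
$$\mathbb E\Big[\sum_jD_j(u)+\|u\|_K^2\Big]\le\mathbb EE\le2\|u_0\|_K^2+12V.\tag{11}$$

**Step 2. Leave one term out.** Draw $b+1$ triples. The corresponding value $V'$ is at most $2V$. Let $v$ be the minimizer using all of them, and let $v_j$ be the minimizer without term $j$.

The objective without term $j$ has curvature at least $A_j$, now formed from the other $b$ triples. Its gradient at $v$ is $-g_j-\nabla D_j(v)$. Therefore
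$$\|v-v_j\|_K^2\le\|g_j+\nabla D_j(v)\|^2_{A_j^{-1}}\le2\|g_j\|^2_{A_j^{-1}}+4D_j(v).$$
By (3), $D_j(v_j)\le6D_j(v)+2\|g_j\|^2_{A_j^{-1}}$.

The point $v_j$ has the law of $u$ and is independent of $D_j$. Summing over $j$ and using (11) and Lemma 1 gives
$$(b+1)\,\mathbb E\bar D(u)\le12\|u_0\|_K^2+76V'\le12\|u_0\|_K^2+152V.$$
Adding the bound on $\mathbb E\|u\|_K^2$ from (11) completes the proof. $\square$

### D.3 Proof of Lemma 3

For $j\in\mathcal S'$, put $g_j=\nabla\ell_j(\theta^*)$, $z_j=\sqrt\sigma x_j$ and $D_j(u)=D_{\varphi_j}(x_j^\top(\theta^*+u),x_j^\top\theta^*)$. Let $K=m\mu I+\Gamma$ and $u_0=K^{-1}\Gamma(w-\theta^*)$.

Then $u=\hat\theta-\theta^*$ is the minimizer in Lemma 2 with $b=m$. We have $\|u_0\|_K\le\|w-\theta^*\|_\Gamma$. Also $V\le\nu^2$, because $K+mZ\succeq mH$. Finally,
$$m(F(\hat\theta)-F^*)=m\bar D(u)+\tfrac{m\mu}2\|u\|^2\le m\bar D(u)+\|u\|_K^2.\qquad\square$$

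### D.4 Proof of Lemma 4

We first approximate proximal points of $P$ and then accelerate.

**Step 1. Approximate a proximal point.** Fix $y$, and let $p$ minimize $P+\frac12\|\cdot-y\|_M^2$. Given an iterate $\theta$, draw a list $\mathcal J$ of $b$ uniform indices. Write $f_{\mathcal J}$ for the average of these components, and let
$$\theta^+=\arg\min_v\big\{\langle\nabla P(\theta),v\rangle+D_{f_{\mathcal J}}(v,\theta)+\tfrac12\|v-y\|_M^2\big\}.$$
This problem has the form (4).

Since $M(p-y)=-\nabla P(p)$, the vector $\theta^+-p$ is the minimizer in Lemma 2 with
$$K=bM,\quad z_j=0,\quad D_j(u)=D_{f_j}(p+u,p),\quad u_0=-M^{-1}(\nabla^2Q)(\theta-p),$$
$$g_j=\nabla f_j(p)-\nabla f_j(\theta)-\nabla\bar f(p)+\nabla\bar f(\theta).$$
Here $V=\mathbb E\|g_1\|^2_{M^{-1}}\le2c_0bD_{\bar f}(\theta,p)$ and $\|u_0\|_K^2\le c_0^2b\|\theta-p\|_M^2$. For $\mathcal E(\theta)=D_{\bar f}(\theta,p)+\|\theta-p\|_M^2$, the lemma yields
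$$\mathbb E\,\mathcal E(\theta^+)\le328c_0\,\mathcal E(\theta)=\tfrac14\mathcal E(\theta).$$

Let $\tilde\theta$ approximate $\theta^+$ to accuracy $1/(10b+20)$, starting from $\theta$. The function $\mathcal E$ has curvature at most $(b+2)M$, and $\mathbb E\|\theta-\theta^+\|_M^2\le\frac52\mathcal E(\theta)$. So (3) gives $\mathbb E\,\mathcal E(\tilde\theta)\le\frac34\mathcal E(\theta)$.

Put $\beta=(1+\Lambda^2)^{-1/2}$. Starting from $y$, after $O(\log(2\Lambda b))$ iterations we obtain $p+\zeta$ with
$$\mathbb E\|\zeta\|_M^2\le\tfrac{\beta^4}{32}\|y-p\|_M^2.\tag{12}$$

**Step 2. Accelerate.** In this step, norms and gradients refer to the $M$ inner product. The Moreau envelope $e(y)=\min_v\{P(v)+\frac12\|v-y\|^2\}$ is $1$-smooth and $\beta^2$-strongly convex. It has the same minimizer $\theta^\circ$ as $P$, and its gradient at $y$ is $G=y-p$.

Starting from $x=z=\theta_0$, run Nesterov's iteration
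$$y=\frac{x+\beta z}{1+\beta},\qquad x^+=y-G,\qquad z^+=(1-\beta)z+\beta y-G/\beta.$$
Let $\mathcal V=e(x)-e(\theta^\circ)+\frac{\beta^2}2\|z-\theta^\circ\|^2$. Smoothness gives $e(x^+)\le e(y)-\frac12\|G\|^2$. Using $\beta(z-y)=y-x$ and convexity of the squared norm,
$$\begin{aligned}e(x^+)+\tfrac{\beta^2}2\|z^+-\theta^\circ\|^2\le{}&(1-\beta)\big[e(y)+\langle G,x-y\rangle+\tfrac{\beta^2}2\|z-\theta^\circ\|^2\big]\\&+\beta\big[e(y)+\langle G,\theta^\circ-y\rangle+\tfrac{\beta^2}2\|y-\theta^\circ\|^2\big].\end{aligned}$$
By strong convexity, an exact step therefore gives $\mathcal V^+\le(1-\beta)\mathcal V$.

The error $\zeta$ moves $x^+$ by $\zeta$ and $z^+$ by $\zeta/\beta$. By (3), it changes $\sqrt{\mathcal V^+}$ by at most $\|\zeta\|$. Also $\|G\|^2\le\|y-\theta^\circ\|^2\le2\mathcal V/\beta^2$. Conditionally on the past, (12) and Minkowski's inequality give
$$\sqrt{\mathbb E\mathcal V^+}\le\big(\sqrt{1-\beta}+\beta/4\big)\sqrt{\mathcal V}\le(1-\beta/4)\sqrt{\mathcal V}.$$
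Initially $\mathcal V\le\|\theta_0-\theta^\circ\|^2$. Returning $z$ after $O(\Lambda\log(2\Lambda/\eta))$ steps proves the lemma. $\square$

### D.5 Proof of Lemma 5

For (a), compute $\hat H^{-1}$, run SVRG in the $\hat H$ inner product, and apply Markov's inequality. For (b), we build a chain of metrics and apply Lemma 4 recursively.

**Step 1. Build the chain.** Let $J=\lceil1/\delta\rceil$, $q=U^{1/J}$, and $b_k=U/q^k$ for $0\le k\le J$. Put $\lambda_0=\mu$ and $\lambda_k=\mu+\rho/b_k$ for $k\ge1$. Define
$$G_k=\frac\rho m\sum_jx_jx_j^\top+\lambda_kI.$$

We have $\rho x_jx_j^\top\preceq b_kG_k$. This is the hypothesis when $k=0$, and it follows from $\|x_j\|\le1$ when $k\ge1$. By matrix Chernoff, averaging $\rho x_jx_j^\top+\lambda_kI$ over $\tilde O(b_k)$ uniform indices gives $\tilde G_k$ between $G_k/2$ and $3G_k/2$. This holds for all $k$ with probability at least $1-\eta/2$, and we condition on that event.

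Let $c=3/c_0$ and $M_k=c^{k+1}q^k\tilde G_k$. A product with $M_k$ has cost $\tilde O(b_k)$, and
$$U\hat H\preceq c_0b_kM_k,\qquad M_k\preceq c_0M_{k+1},\qquad M_{k+1}\preceq\Lambda_k^2M_k,\tag{13}$$
where $\Lambda_k^2=3cq\lambda_{k+1}/\lambda_k$. Thus $\Lambda_k=O(q)$ for $k\ge1$, and $\Lambda_0=O\big(q\sqrt{1+\rho/(\mu U)}\big)$.

**Step 2. Solve recursively.** Let $C_k$ be the cost of solving any problem (4) with $b=\lceil b_k\rceil$ and $M=M_k$.

At level $J$ we have $b_J=1$, and the objective has curvature in $[M_J,2M_J]$. The matrix $M_J$ is a multiple of the identity plus a matrix of rank $\tilde O(1)$. The Woodbury formula applies its inverse in $\tilde O(d)$ operations. Preconditioned gradient descent therefore gives $C_J=\tilde O(1)$.

At level $k<J$, apply Lemma 4 with $M=M_{k+1}$ and $b=\lceil b_{k+1}\rceil$. Take $Q$ to be $\frac12\|\cdot\|^2_{M_k}$ plus the linear term. The hypotheses follow from (13), and
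$$C_k=\tilde O\big(\Lambda_k(b_k+C_{k+1})\big).$$
Since $J$ is fixed and $qb_{k+1}=b_k$, backward induction gives $C_k=\tilde O(qb_k)$ for $k\ge1$. Hence
$$C_0=\tilde O(\Lambda_0U)=\tilde O\big(q(U+\sqrt{U\rho/\mu})\big).$$

Finally, apply Lemma 4 to the original average with $Q=0$, $M=M_0$ and $b=\lceil U\rceil$. Here $\Lambda=O(1)$, because $M_0\preceq\frac32c\hat H$. The total cost is $\tilde O(m+C_0)$, and $q\le U^\delta$. Solving to accuracy $\eta^3/2$ and applying Markov's inequality gives the stated probability. $\square$
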